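# On Recovering the Summands from a Sum of Triangular Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the distribution of a sum of independent triangular random variables determines the number of summands and each summand up to translation. This remains true for centred series with summable variances, and in the presence of an unknown independent error whose transform continues analytically without zeros to the upper half-plane. For a known number $n\ge2$ of centred summands with widths in a fixed interval $[r,R]$, $0<r<R$, the recovery is Hölder continuous with the optimal exponent $1/n$, and the minimax rate from $N$ observations of the sum is $N^{-1/(2n)}$. Finitely many moments suffice for each $n$, and exactly six are needed for two summands.

**Keywords and phrases:** triangular distribution, Laplace transforms, sum of independent random variables, identifiability, zeros of exponential polynomials.

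## 1 Introduction

The triangular distribution describes a quantity for which only a least, a most likely and a greatest value are known. It is a standard model for activity durations in PERT analysis (Johnson (1997)), where the completion time of consecutive activities is a sum of triangular variables. Van Dorp and Kotz (2003) found the density of the sum of two such variables on a common support. Garg, Choudhary and Kalla (2009) treated different supports by inverting the product of the two Laplace transforms.

In this note we ask the inverse question: *if only the distribution of the total is known, can the individual triangles be recovered?* A constant can always be moved from one summand to another, so recovery is meant up to translation.

Convolution factors are in general far from unique; see Linnik and Ostrovskii (1977) and, for the uniform law, Lewis (1967). The closest positive result known to us is that of Billey and Swanson (2022). They show that a standardized series of centred uniform variables plus a normal variable determines its terms, and does so continuously. This covers symmetric triangles, each of which is a sum of two uniform variables. There the cumulants are multiples of power sums of the widths, a structure that is lost for asymmetric triangles. One might instead factorize the transforms by the theory of Ritt (1927). But when the mode divides the base in a rational ratio, this leads to the trinomials of Borisov (1998), whose irreducible factors are, as far as we know, not known in general.

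We avoid factorization by showing that a triangular law is determined, up to translation, by a single complex zero of its transform. This gives uniqueness in Section 2. Section 3 gives the optimal stability exponent and estimation rate. The passage there from linear independence of derivatives to rates follows the pattern of Chen (1995) and Heinrich and Kahn (2018) for mixtures, and complex power sums of equally weighted points are used for a similar purpose by Hundrieser *et al.* (2025). Section 4 treats recovery from moments.

## 2 Derivation of the Summands

Let $X$ be triangular with lower limit $a$, mode $m$ and upper limit $b>a$. We call $(p,q)=(m-a,\,b-m)$ its *shape* and $p+q$ its *width*. Right triangles, for which $pq=0$, are allowed. We write the Laplace transform as $M_{p,q}(s)=E\,e^{s(X-m)}$. It is entire, it satisfies $M_{p,q}(s)=M_{q,p}(-s)$, and for $q>0$

$$M_{p,q}(s)=\frac{2\,(e^{qs}-V(s))}{q(p+q)s^2},\qquad V(s)=1+\frac qp\,(1-e^{-ps}),\tag{1}$$

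where $V(s)=1+qs$ if $p=0$.

**Lemma 1.** *Among the zeros of $M_{p,q}$ with $\operatorname{Im}s>0$ there is exactly one of least imaginary part. This lowest zero $z=z(p,q)$ has the properties in Table 1 and satisfies $\operatorname{Im}z>3\pi/(2(p+q))$. Different shapes have different lowest zeros.*

**Table 1.** Cases involved in locating the lowest zero

| S. No. | Shape | Position of $z$ | Multiplicity |
|---|---|---|---|
| I | $p<q$ | $\operatorname{Re}z>0$ | 1 |
| II | $p=q$ | $z=2\pi i/q$ | 2 |
| III | $p>q$ | $\operatorname{Re}z<0$ | 1 |

**Proof.** First let $q>0$ and $p\ge0$ be arbitrary, and put $H=\{\operatorname{Re}s\ge0\}$. On $H$ we have $\operatorname{Re}V\ge1$ and $|V|\le1+q|s|$. The zeros of $e^{qs}-V(s)$ in $H$ are the fixed points of the maps

$$\Phi_k(s)=\frac{2\pi ik+\operatorname{Log}V(s)}{q},\qquad k\in\mathbb Z,$$

which send $H$ into $H$. Now $|\Phi_k'|=|e^{-ps}/V|\le1$, with equality only at the isolated points where $V=1$. Hence each $\Phi_k$ has at most one fixed point, and that of $\Phi_0$ is $0$. A zero $s\in H$ with $t=\operatorname{Im}s>0$ therefore satisfies

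$$qt=2\pi k+\beta,\qquad k\ge1,\quad \beta=\operatorname{Arg}V(s),\quad|\beta|<\pi/2.\tag{2}$$

If $p>0$, then $|\beta|\le|\tan\beta|\le|\operatorname{Im}V|$ gives

$$|\beta|\le\frac qp\,|\sin pt|,\qquad\text{and }\beta\text{ has the sign of }\sin pt.\tag{3}$$

The map $\Phi_1$ sends a large closed half-disc of $H$ into itself, so it has a fixed point $z$ by Brouwer's theorem. Put $\tau=\operatorname{Im}z$. Then $3\pi/2<q\tau<5\pi/2$, while every other zero in $H$ with $t>0$ has $qt>7\pi/2$.

**Case I.** $0\le p<q$.

(a) *We have $p\tau<2\pi$.* Otherwise (2) and (3) give

$$q\tau-2\pi\le\frac qp\,|\sin p\tau|\le\frac qp\,(p\tau-2\pi),$$

which means $q\le p$.

(b) *We have $\operatorname{Re}z>0$, and $z$ is simple.* If $\operatorname{Re}z=0$, then $|V(z)|=1$ and so $V(z)=1$. For $p>0$ this says $e^{-pz}=1$, contrary to (a), and for $p=0$ it says $z=0$. Thus $|V(z)|=|e^{qz}|>1$, and the derivative $q(V(z)-e^{-pz})$ of $e^{qs}-V(s)$ at $z$ is not zero.

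(c) *No zero has $\operatorname{Re}s<0$ and $0<t\le\tau$.* For $p=0$ this follows from $|e^{qs}-1|<q|s|$. For $p>0$, such a zero gives a zero $-\bar s\in H$ of $M_{q,p}$, to which (2) and (3) apply with $p$ and $q$ interchanged. Since $pt<2\pi$ by (a), we must have $k=1$ and $\beta<0$. Hence $\sin qt<0$. Also $3\pi/2<pt<qt<5\pi/2$, so $qt<2\pi$. Then

$$2\pi-pt\le\frac pq\,|\sin qt|\le\frac pq\,(2\pi-qt),$$

which again means $q\le p$. Thus $z$ is the unique lowest zero.

(d) *For fixed $q$, $\arg z$ is strictly increasing in $p\in[0,q)$.* By (b), the implicit function theorem and the uniqueness of the fixed point, $z$ depends smoothly on $p\in[0,q)$. For $p>0$, differentiating $(e^{qz}-1)/q=(1-e^{-pz})/p$ gives

$$\frac1z\frac{\partial z}{\partial p}=\frac1{p+q}\left(\frac1{e^{pz}-1}-\frac1{pz}\right).$$

Write $pz=x+iy$, so that $0<y<2\pi$ by (a). The imaginary part of the bracket is

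$$\frac{y}{x^2+y^2}-\frac{\sin y}{2(\cosh x-\cos y)}.$$

This is clearly positive for $\pi\le y<2\pi$. For $0<y<\pi$ it is positive because $\tan(y/2)>y/2$ gives

$$2y(\cosh x-\cos y)\ge yx^2+4y\sin^2(y/2)>(x^2+y^2)\sin y.$$

This proves (d). Since $z(\lambda p,\lambda q)=z(p,q)/\lambda$, the argument of $z$ determines $p/q$, and its modulus then determines $q$.

**Case II.** $p=q$. Here $M_{q,q}(s)=\big(\sinh(qs/2)/(qs/2)\big)^2$, and the assertions are immediate.

**Case III.** $p>q$. Reflection gives $z(p,q)=-\overline{z(q,p)}$, and Case I applies.

The three cases are distinguished by the sign of $\operatorname{Re}z$. ∎

### Results

Call a random variable $Z$ an *admissible error* if $E\,e^{itZ}=G(it)$ for $t>0$, where $G$ is analytic and has no zeros in $\operatorname{Im}s>0$. Constants and normal, gamma, bilateral exponential, Gumbel, Poisson and stable variables are admissible, as are finite independent sums of these.

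**Theorem 1.** *Let $W=Z+\sum_jX_j$, where all terms are independent, $Z$ is an admissible error, and the $X_j$ are finitely or countably many centred triangular variables with $\sum_j\operatorname{Var}X_j<\infty$. Then the law of $W$ determines the law of $Z$ and the shapes of the $X_j$, counted with multiplicity.*

**Proof.** The variance of $X_j$ is at least $(p_j+q_j)^2/24$, so in an infinite series the widths tend to zero. By Lemma 1, only finitely many lowest zeros lie below any given height. On compact sets, $E\,e^{sX_j}=1+O(\operatorname{Var}X_j)$. Hence $\prod_jE\,e^{sX_j}$ converges to an entire function whose zeros are those of its factors.

Suppose $Z'+\sum_jX_j'$ is a second representation. The identity theorem gives

$$G(s)\prod_jE\,e^{sX_j}=G'(s)\prod_jE\,e^{sX_j'},\qquad\operatorname{Im}s>0,\tag{4}$$

where $G'$ belongs to $Z'$. Cancel the common factors, so that no shape remains on both sides. If any triangular factor remains, choose one whose lowest zero $z$ has the least imaginary part among all remaining factors. Say it is on the left.

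Then $z$ is a zero of some remaining factor on the right. The lowest zero of that factor is not below $z$, so it equals $z$. By Lemma 1 the two shapes coincide, a contradiction. Hence all triangular factors cancel and $G=G'$, so $Z$ and $Z'$ have the same law. ∎

The proof is constructive: find a lowest zero of the transform of $W$, read off the shape, divide, and repeat.

**Remark 1.** Uniform summands may also be allowed. Replace every symmetric triangle by its two uniform summands, and note that a uniform law of width $h$ has lowest zero $2\pi i/h$. The same proof shows that the only ambiguity is the merging of two uniform variables of equal width into one triangle. This includes the uniqueness part of the theorem of Billey and Swanson.

**Remark 2.** Some condition on $Z$ is necessary. By (1), the triangle $(a,m,b)=(0,1,3)$ has transform $(e^s-1)^2(e^s+2)/(3s^2)$. It is thus the sum of the triangle $(0,1,2)$ and a two-point variable.

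**Remark 3.** Uniform and triangular densities are the normalized B-splines of degrees 0 and 1 (Curry and Schoenberg (1966)). Uniqueness fails in degree 2. Let $U_h$ be the uniform law on $[0,h]$. The quadratic B-splines with knots $(0,1,3,4)$, $(0,1,2,3)$ and $(0,2,4,6)$ are $Q_1=U_1*U_1*U_2$, $Q_2=U_1^{*3}$ and $Q_3=U_2^{*3}$. Hence $Q_1*Q_1*Q_1=Q_2*Q_2*Q_3$.

## 3 Stability of the Recovery

For a centred triangular variable, $a,m,b$ are the roots of a cubic $x^3-ux-v$. We use $\theta=(u,v)$ as its parameter. The transform is $2/s^2$ times the divided difference of $x\mapsto e^{sx}$ at $a,m,b$, so

$$M(\theta,s)=E\,e^{sX}=2\sum_{k\ge0}\frac{h_k\,s^k}{(k+2)!},\qquad\sum_{k\ge0}h_kx^k=\frac1{1-ux^2-vx^3}.\tag{5}$$

In particular $u=6EX^2$ and $v=10EX^3$, and $M$ is entire in $(u,v,s)$. Put $f(\theta,s)=\log M(\theta,s)$ for small $s$.

**Lemma 2.** *Let $\theta_1,\dots,\theta_L$ be distinct parameters of triangular laws. The functions $s\mapsto\partial_\theta^\alpha f(\theta_l,s)$, where $1\le l\le L$ and $|\alpha|\ge1$, are linearly independent.*

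**Proof.** Suppose $\sum_l(P_lf)(\theta_l,s)=0$, where each $P_l$ is a differential operator in $\theta$ with constant coefficients and no constant term. We must show that all $P_l$ vanish. We may change analytic coordinates near each $\theta_l$.

If $\theta_l$ is not a right triangle, use the coordinates $(p,q)$ and put

$$F_l=\frac{e^{qs}-1}{q}-\frac{1-e^{-ps}}{p}.$$

If it is a right triangle, translate the three roots to $-\sqrt\eta,\sqrt\eta,c$, where $c\ne0$ and $\eta=0$ at $\theta_l$. Then $u=\eta+c^2/3$ and $v=2c^3/27-2c\eta/3$. The Jacobian at $\eta=0$ is $-2c^2/3$, so $(c,\eta)$ are local coordinates. Put

$$F_l=e^{cs}-\cosh(s\sqrt\eta)-c\,\frac{\sinh(s\sqrt\eta)}{\sqrt\eta}.$$

In both cases $s^2M/F_l$ has the form $e^{A(\theta)+B(\theta)s}$ with $A,B$ analytic. The relation becomes

$$\sum_l(P_l\log F_l)(\theta_l,s)=c_0+c_1s.\tag{6}$$

All $\theta$-derivatives of $F_l$ at $\theta_l$ are exponential polynomials in $s$. Since the functions $s^ke^{xs}$ are linearly independent, the substitution

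$$\sum_x\pi_x(s)e^{xs}\longmapsto\sum_x\pi_x(\zeta)e^{xs}\qquad(\pi_x\text{ polynomials})$$

is a well-defined ring homomorphism. Clear denominators in (6), apply it, and divide again. We obtain an identity in two independent variables $(s,\zeta)$, whose right side has no poles. From now on all expressions are understood after this substitution.

If $P_l$ has order $\nu\ge1$ and principal symbol $P_l^0$, then

$$P_l\log F_l=(-1)^{\nu-1}(\nu-1)!\,\frac{P_l^0(\nabla_\theta F_l)}{F_l^\nu}+\text{terms with lower powers of }1/F_l.\tag{7}$$

**Case I.** *Right triangles.* Suppose $P_l\ne0$ for a right triangle. At $\theta_l$,

$$F_l=e^{cs}-1-c\zeta,\qquad\partial_cF_l=\zeta(e^{cs}-1),\qquad\partial_\eta F_l=-\zeta^2(3+c\zeta)/6.$$

As a function of $\zeta$, $F_l$ has a simple zero at $\zeta_0=(e^{cs}-1)/c$. Different right triangles have different $c$, so for $s$ outside a discrete set no other denominator vanishes at $(s,\zeta_0)$. By (7),

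$$P_l^0\big(c\zeta_0^2,\,-\zeta_0^2(3+c\zeta_0)/6\big)=0.$$

As $s$ varies, these vectors point in infinitely many directions. So $P_l^0=0$, a contradiction.

Only triangles with $pq>0$ now remain, and their denominators $F_l$ do not involve $\zeta$. If some $P_l$ is nonzero, choose such an $l$ whose lowest zero $z$ has the least imaginary part. By Lemma 1, all other terms of (6) are regular at $s=z$. Hence $P_l\log F_l$ is regular there too, for every $\zeta$.

**Case II.** *The chosen triangle has $p\ne q$.* The zero $z$ is simple, so (7) gives $P_l^0(\nabla_\theta F_l)=0$ at $s=z$. Put $\gamma=(e^{qz}-1)/q=(1-e^{-pz})/p$, which is nonzero because $\operatorname{Re}z\ne0$. At $s=z$,

$$p\,\partial_pF_l=\gamma-\zeta e^{-pz},\qquad q\,\partial_qF_l=\zeta e^{qz}-\gamma.$$

These affine functions of $\zeta$ have determinant $\gamma(e^{qz}-e^{-pz})=(p+q)\gamma^2\ne0$. So $P_l^0$ vanishes in infinitely many directions, a contradiction.

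**Case III.** *The chosen triangle has $p=q=h$.* Use coordinates $p=h+\lambda-\mu$, $q=h+\lambda+\mu$, and put $s=z+\omega$. Since $e^{hz}=1$, the substituted derivatives of $F_l$ are the derivatives at $\lambda=\mu=0$ of

$$\tilde F=\frac{e^{h\omega+(\lambda+\mu)\zeta}-1}{h+\lambda+\mu}+\frac{e^{-h\omega-(\lambda-\mu)\zeta}-1}{h+\lambda-\mu}.$$

With $\lambda=\omega\lambda'$ and $\mu=\omega^2\mu'$, expansion gives

$$h\,\omega^{-2}\tilde F=(h+\lambda'\zeta)^2+2\mu'\zeta+O(\omega),$$

the left side being analytic in $(\omega,\lambda',\mu')$ near $0$. Therefore, for $i+j\ge1$,

$$\lim_{\omega\to0}\omega^{i+2j}\,\partial_\lambda^i\partial_\mu^j\log\tilde F\,\big|_{\lambda=\mu=0}=\gamma_{ij}\,\zeta^{i+j}.$$

Each constant $\gamma_{ij}$ is nonzero, as one sees by differentiating $\log((h+\lambda'\zeta)^2+2\mu'\zeta)$ first in $\mu'$ and then in $\lambda'$.

Write $P_l=\sum c_{ij}\partial_\lambda^i\partial_\mu^j$, and let $\nu$ be the largest $i+2j$ with $c_{ij}\ne0$. Regularity at $\omega=0$ gives $\sum_{i+2j=\nu}c_{ij}\gamma_{ij}\zeta^{\nu-j}=0$ for all $\zeta$. So all these $c_{ij}$ vanish, a contradiction. ∎

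### Results

Fix $n\ge2$ and $0<r<R$. Let $\mathcal S$ be the compact set of $n$-tuples of parameters of centred triangular laws with widths in $[r,R]$. For two tuples put

$$\delta=\min_\sigma\max_j|\theta_j-\theta'_{\sigma(j)}|,\qquad d=\sup_x|P(W\le x)-P(W'\le x)|,$$

where $\sigma$ runs over permutations and $W,W'$ are the corresponding independent sums.

**Theorem 2.**

(i) *If no parameter occurs more than $k$ times in a given tuple of $\mathcal S$, then $\delta\le C\,d^{1/k}$ for all pairs of tuples of $\mathcal S$ in some neighbourhood of it. In particular, the recovery is Lipschitz near distinct summands.*

(ii) *On all of $\mathcal S$ we have $\delta\le C(n,r,R)\,d^{1/n}$.*

(iii) *The exponent in (ii) cannot be increased.*

**Proof.** (i) Let the given tuple have distinct values $\vartheta_l$ with multiplicities $k_l\le k$. Two nearby tuples split into clusters of $k_l$ points around $\vartheta_l$. Let $\rho$ be the greatest distance of a point from its centre; we may assume $\rho>0$. Put

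$$\Delta_{l,\alpha}=\sum_{j\in\text{cluster }l}\big[(\theta_j-\vartheta_l)^\alpha-(\theta'_j-\vartheta_l)^\alpha\big],\qquad\Delta=\max_l\max_{1\le|\alpha|\le k_l}|\Delta_{l,\alpha}|.$$

Fix a cluster and a complex number $\xi$ with $|\xi|=1$. If $\theta_j-\vartheta_l=(x_1,x_2)$, put $y_j=x_1+\xi x_2$, and define $y_j'$ in the same way. The first $k_l$ power sums of the $y_j$ and of the $y_j'$ differ by $O(\Delta)$. By Newton's identities, so do their elementary symmetric functions.

We draw two conclusions. First, Ostrowski (1940) proved that two monic polynomials of degree $k_l$, with bounded coefficients differing by $O(\Delta)$, have roots that can be paired within $O(\Delta^{1/k_l})$. Taking $\xi=i$ and $\rho$ small, we get

$$\delta^k\le C\Delta.\tag{8}$$

Second, on the disc $|x|\le1/(8k\rho)$ the products $\prod_j(1-y_jx)$ and $\prod_j(1-y'_jx)$ lie within $1/2$ of $1$. Their logarithms differ there by $O(\Delta(8k\rho)^{-k_l})$. Cauchy's estimate bounds the difference of the $\nu$-th power sums by $C\nu\Delta(8k\rho)^{\nu-k_l}$. This difference equals $\sum_{|\alpha|=\nu}\binom{\nu}{\alpha_2}\xi^{\alpha_2}\Delta_{l,\alpha}$, so Cauchy's estimate in $\xi$ gives

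$$|\Delta_{l,\alpha}|\le C|\alpha|\,\Delta\,(8k\rho)^{|\alpha|-k_l},\qquad|\alpha|>k_l.\tag{9}$$

Choose $s_0>0$ so small that $|M(\theta,s)-1|\le1/(4n)$ for $|s|\le s_0$ and $\theta$ in a fixed complex neighbourhood of the $\vartheta_l$. Taylor's formula and (9) give, uniformly for $|s|\le s_0$,

$$D(s):=\log E\,e^{sW}-\log E\,e^{sW'}=\sum_l\sum_{1\le|\alpha|\le k_l}\frac{\Delta_{l,\alpha}}{\alpha!}\,\partial_\theta^\alpha f(\vartheta_l,s)+O(\rho\Delta).$$

By Lemma 2 and the equivalence of norms in finite dimension, $\sup_{|s|\le s_0}|D(s)|\ge c\Delta$ when $\rho$ is small. On the other hand, $W$ and $W'$ lie in $[-nR,nR]$, and integration by parts gives $|D(s)|\le Cd$. With (8), this proves (i).

(ii) Otherwise there is a sequence of pairs with $\delta>0$ and $d/\delta^n\to0$. Along a subsequence both tuples converge. Their limits give the same sum, so they agree up to order by Theorem 1. This contradicts (i) with $k=n$.

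(iii) After rescaling, assume $r<2<R$. Let $y_j$ and $y_j'$ now be the $n$ real roots of $T_n(y)=1/2$ and of $T_n(y)=-1/2$, where $T_n$ is the Chebyshev polynomial. The two sets are different, but all their symmetric polynomials of degree less than $n$ agree. Take symmetric triangles of half-widths $1+\varepsilon y_j$ for $W$, and $1+\varepsilon y_j'$ for $W'$. Then $\delta\ge c\varepsilon$ for small $\varepsilon>0$.

The characteristic function of $W$ is $\prod_jg((1+\varepsilon y_j)t)$, where $g(t)=(\sin(t/2)/(t/2))^2$. Every derivative of $g$ is $O((1+|t|)^{-2})$. The Taylor coefficients in $\varepsilon$ of order less than $n$ agree for $W$ and $W'$. Hence the two characteristic functions differ by $O(\varepsilon^n|t|^n(1+|t|)^{-2n})$. This is integrable in $t$, so the densities $\varphi$ and $\varphi'$ of $W$ and $W'$ differ uniformly by $O(\varepsilon^n)$.

Both densities have support $[-S,S]$, where $S=n+\varepsilon\sum_jy_j$. For $S-\frac12\le|x|\le S$,

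$$\varphi(x)=\frac{(S-|x|)^{2n-1}}{(2n-1)!\,\prod_j(1+\varepsilon y_j)^2},$$

and similarly for $\varphi'$. The two products differ by $O(\varepsilon^n)$. On the rest of the support $\varphi$ is bounded below, because it is symmetric and log-concave. Thus

$$|\varphi'-\varphi|\le C\varepsilon^n\varphi\quad\text{everywhere},\tag{10}$$

and in particular $d\le C\varepsilon^n$. ∎

**Corollary.** *Suppose a tuple in $\mathcal S$ is estimated from $N$ independent observations of $W$, with loss $\delta$. The minimax expected loss lies between two positive constant multiples of $N^{-1/(2n)}$, the constants depending on $n,r,R$.*

**Proof.** Choose the tuple whose sum is uniformly closest in distribution function to the empirical one. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\,d=O(N^{-1/2})$. The upper bound follows from Theorem 2(ii) and Jensen's inequality.

By (10), the two laws in (iii) have $\chi^2$-divergence $O(\varepsilon^{2n})$. Take $\varepsilon$ to be a small multiple of $N^{-1/(2n)}$. The two laws of the sample are then within total variation distance $1/2$, and Le Cam's two-point bound (Tsybakov (2009), Chapter 2) gives the lower bound. ∎

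## 4 Recovery from Moments

The summands in this section need not be centred.

**Theorem 3.**

(i) *Among sums of at most $n$ independent triangular variables, the first $2\cdot3^n-2n-1$ moments determine the shapes of the summands. The first $2n$ moments do not.*

(ii) *For sums of two independent triangular variables, six moments determine the shapes and five do not. Five suffice if the summands have different variances.*

**Proof.** (i) Define the order of an exponential polynomial $\sum_x\pi_x(s)e^{xs}$ as $\sum_x(\deg\pi_x+1)$. The order is subadditive and submultiplicative. A nonzero exponential polynomial of order $\nu$ solves a linear differential equation of order $\nu$ with constant coefficients, so it has no zero of multiplicity $\nu$ or more.

The function $s^2E\,e^{sX}$ has order 3 when $X$ is triangular, and so does $s^2$. Hence $s^{2n}(E\,e^{sW}-E\,e^{sW'})$ has order at most $2\cdot3^n$. If the stated moments agree, it has a zero of multiplicity at least $2\cdot3^n$ at the origin. It then vanishes identically, and Theorem 1 applies with constant $Z$.

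For the second claim, consider the parameters $(EW,\theta_1,\dots,\theta_n)$ with $u_1<\dots<u_n$ and $27v_j^2<4u_j^3$. They fill an open subset of $\mathbb R^{2n+1}$, which has no continuous injection into $\mathbb R^{2n}$.

(ii) By (5), the centred moments of orders 2 to 6 of one summand are $u/6$, $v/10$, $u^2/15$, $2uv/21$ and $(u^3+v^2)/28$. Converting to cumulants and adding, we find that the cumulants $\kappa_j$ of $W$ satisfy

$$u_1+u_2=6\kappa_2,\qquad u_1^2+u_2^2=-60\kappa_4,\tag{11}$$

$$v_1+v_2=10\kappa_3,\qquad u_1v_1+u_2v_2=-14\kappa_5,\tag{12}$$

$$\frac{u_1^3+u_2^3}{126}-\frac{9(v_1^2+v_2^2)}{140}=\kappa_6.\tag{13}$$

Equations (11) determine $\{u_1,u_2\}$. If $u_1\ne u_2$, then (12) determines $v_1$ and $v_2$. If $u_1=u_2$, then (12) and (13) give $v_1+v_2$ and $v_1^2+v_2^2$, and hence $\{v_1,v_2\}$. Finally, for small $v\ne0$ the pairs $\{(u,v),(u,-v)\}$ and $\{(u,0),(u,0)\}$ give centred sums with the same first five moments. ∎

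We have not determined the least sufficient number of moments for $n\ge3$.

### Illustration

Curve A in Fig. 1 of Garg, Choudhary and Kalla (2009) is the density of the sum of the triangles $(1,3,4)$ and $(3,4,5)$. Its transform is

$$E\,e^{sW}=\frac{e^{4s}(e^s-1)^4(2e^s+1)}{3s^4}.$$

The lowest zero is $-\log2+\pi i=z(2,1)$. Division by $M_{2,1}$ leaves $e^{6s}(e^s-1)^2/s^2$, whose lowest zero is $2\pi i=z(1,1)$. A second division leaves $e^{7s}$. So the shapes are $(2,1)$ and $(1,1)$, and the modes add up to 7.

The same shapes follow from the cumulants

$$\kappa_2=\tfrac59,\qquad\kappa_3=-\tfrac2{27},\qquad\kappa_4=-\tfrac{29}{270},\qquad\kappa_5=\tfrac{10}{81}.$$

Equations (11) and (12) give $\theta_1=(7/3,-20/27)$ and $\theta_2=(1,0)$. The corresponding cubics have roots $(-\frac53,\frac13,\frac43)$ and $(-1,0,1)$, which are the two triangles after centring.
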